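\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[margin=0.9in]{geometry}
\usepackage[tiny]{titlesec}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\alph*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\idx}{idx}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\large\bf Short proofs of the gluing rules for competitive\\ threshold-linear networks with uniform input}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Londo\~no \'Alvarez recently showed how the fixed point supports of certain modular threshold-linear networks are assembled from those of their modules, assuming that the network is competitive, nondegenerate, and driven by a uniform positive input. We give short, self-contained proofs of all four main theorems of that work. Up to scale, a fixed point of a network with weight matrix $W$ is a nonzero vector $x\ge0$ such that $(W-I)x$ is maximal at every active neuron. This condition is unaffected by adding a constant to a column of the matrix, and for a rank-1 gluing such additions make the matrix block diagonal. The rank-1 gluing rule then reduces to the fact that real numbers can be made equal by positive rescalings exactly when they have the same sign. The support rules for low-rank gluings and for cyclic, clique and disjoint unions follow from the same condition, and these do not need nondegeneracy.

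\medskip
\noindent\textbf{Relevance to life sciences.} Gluing rules predict which steady activity patterns of small inhibitory circuits can be expressed together in a larger circuit. For rank-1 gluings, the proof shows that this is decided by the sign of one number attached to each pattern, and that the same numbers give the relative amplitudes of the patterns.

\medskip
\noindent\textbf{Mathematical content.} We use the classical correspondence between linear complementarity problems and symmetric games, and prove the case that we need. The arguments about supports are comparisons between entries of a vector. Determinants are computed only for the index formula for nondegenerate cyclic unions, which is itself a statement about determinants.
\end{abstract}

\section{Introduction}

When a network is built from smaller circuits, how much of its behavior can be read off from the parts? For the fixed points of inhibition-dominated threshold-linear networks (TLNs), this question has exact answers, known as gluing rules. Curto, Geneson and Morrison \cite{CGM} proved such rules for cyclic, clique and disjoint unions of combinatorial threshold-linear networks (CTLNs), and Parmelee et al.\ \cite{PLCM} treated simply-embedded partitions of CTLNs. Londo\~no \'Alvarez \cite{LA} extended the theory to \emph{low-rank} and \emph{rank-1 gluings} of nondegenerate competitive TLNs with uniform input, and deduced the three union rules for the generalized CTLNs of \cite{Curto}.

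The proofs in \cite{LA}, like their predecessors, rest on a characterization of fixed point supports by the signs of Cramer determinants \cite{CGM}. A block determinant identity factors these determinants over the components, and the signs of the factors are then counted. Cyclic unions require in addition the removal of dominated nodes, an induction on the size of the network, and the parity theorem for fixed point indices.

Here we replace these tools by one elementary lemma, whose ingredients are known. The fixed point equation is a linear complementarity problem, and its solutions are, up to scale, the symmetric Nash equilibria of a matrix game; see Adler and Verma \cite[Theorem 1]{AV}, who follow Savani. Such equilibria do not change when constants are added to the columns of the matrix \cite{HS}. Within TLN theory, the closest antecedent is the general domination criterion of \cite[Section 6]{CGM}, which also characterizes supports by comparing neurons with one another. Our contribution is to apply column shifts and independent rescaling of the components to gluings. This removes the coupling from a rank-1 gluing altogether, and reduces a cyclic union to a fixed point problem on an interval.

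\paragraph{Roadmap.} Section~\ref{sec:results} fixes the assumptions, works through an example, and states the four theorems, numbered as in \cite{LA}. Section~\ref{sec:proofs} proves them; the two theorems on general gluings need only Sections~\ref{sec:background}--\ref{sec:rank1}. Section~\ref{sec:discussion} reviews where each assumption is used.

\medskip
\noindent\rule{\textwidth}{1pt}
\noindent\textbf{Box 1. Context on the mathematical methods}

\smallskip
In a symmetric game with payoff matrix $A$, strategy $i$ earns $(Ax)_i$ against a population $x$. The population is at equilibrium if every strategy in use earns the highest available payoff. Adding a constant to a column of $A$ changes all payoffs by the same amount, so it preserves equilibria. In our setting the strategies are neurons and $x$ is the vector of firing rates. No theorem of game theory is assumed below.

\smallskip
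\textbf{Further reading.} See \cite{HS} for symmetric games and \cite{CM} for a survey of graph rules in TLNs.

\noindent\rule{\textwidth}{1pt}

\section{Results}\label{sec:results}

A TLN $(W,\theta)$ on the neurons $[n]=\{1,\dots,n\}$ is the system
\[
\frac{dx}{dt}=-x+[Wx+\theta\one]_+ ,
\]
where $\one$ is the all-ones vector and $[\,\cdot\,]_+=\max\{0,\cdot\}$ acts entrywise. As in \cite{LA}, we assume throughout that $\theta>0$ and that the network is \emph{competitive}: $W_{ij}\le0$ and $W_{ii}=0$ for all $i,j$. We write $\FP(W,\theta)$ for the collection of supports $\supp x=\{i: x_i>0\}$ of its fixed points. A set used as a subscript denotes restriction to those indices.

The network is \emph{nondegenerate} if, for every nonempty $\rho\subseteq[n]$,
\begin{equation}\label{eq:nondeg}
(I-W_\rho)z=\theta\one\quad\text{has a unique solution, and no entry of that solution is zero.}
\end{equation}
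By Cramer's rule, this is the definition used in \cite{CGM,LA}. It is a standing assumption there, while we assume it only where stated. In a nondegenerate network, the \emph{index} of a support is $\idx(\sigma)=\sgn\det(I-W_\sigma)$.

\subsection{Fixed point compositionality}

Partition $[n]$ into nonempty components $\tau_1,\dots,\tau_N$. We take $N\ge2$, since there is nothing to prove for a single component. Put $W_\ell=W_{\tau_\ell}$, and for $\sigma\subseteq[n]$ and $x\in\RR^n$ put $\sigma_\ell=\sigma\cap\tau_\ell$ and $x^\ell=x_{\tau_\ell}$. Fixed points of $(W_\ell,\theta)$ are called \emph{local}. A local support $\sigma_\ell\in\FP(W_\ell,\theta)$ \emph{survives} if it belongs to $\FP(W,\theta)$, and \emph{dies} otherwise.

For an example of the method, take $\theta=1$, $\tau_1=\{1,2\}$, $\tau_2=\{3\}$, and
\[
W=\left[\begin{array}{cc|c}0&-2&-1/2\\-2&0&-1/2\\\hline-3/2&-1/2&0\end{array}\right],
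\qquad
A=\left[\begin{array}{cc|c}1/2&-3/2&0\\-1/2&-1/2&0\\\hline0&0&-1/2\end{array}\right].
\]
Here $A=\diag(A_1,A_2)$ comes from $W-I$ by adding $\frac32,\frac12,\frac12$ to its three columns. The local fixed points $u$ are $(1,0)$, $(0,1)$, $(\frac13,\frac13)$ on $\tau_1$, and $(1)$ on $\tau_2$. The largest entries of the corresponding vectors $A_\ell u$ are $\frac12,-\frac12,-\frac13$, and $-\frac12$. We will see that a positive number means survival, and that only patterns of equal sign combine. This gives $\FP(W,1)=\{\{1\},\{2,3\},\{1,2,3\}\}$. To find the last fixed point, rescale its two pieces so that both numbers become $-1$. The result is $(1,1,2)$, a multiple of the fixed point $(\frac14,\frac14,\frac12)$.

\subsection{Main theorems: low-rank gluings}

\begin{definition}[\cite{LA}]
The TLN $(W,\theta)$ is a \emph{low-rank gluing} of its components if, for every $\ell$ and every $j\notin\tau_\ell$, the weight $W_{ij}$ is the same for all $i\in\tau_\ell$. It is a \emph{rank-1 gluing} if there is a vector $\gamma\in\RR^n$ such that $W_{ij}=\gamma_j$ whenever $i$ and $j$ lie in different components.
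\end{definition}

\begin{restatable}[fixed point compositionality]{theorem}{LowRankTheorem}\label{thm:low}
Let $(W,\theta)$ be a competitive low-rank gluing. If $\sigma\in\FP(W,\theta)$, then $\sigma_\ell\in\FP(W_\ell,\theta)\cup\{\emptyset\}$ for every $\ell$.
\end{restatable}

For rank-1 gluings, one can say exactly which unions of local supports occur.

\begin{restatable}[rank-1 gluings]{theorem}{RankOneTheorem}\label{thm:rank1}
Let $(W,\theta)$ be a competitive, nondegenerate rank-1 gluing. A nonempty set $\sigma$ belongs to $\FP(W,\theta)$ if and only if $\sigma_\ell\in\FP(W_\ell,\theta)\cup\{\emptyset\}$ for every $\ell$, and either
\begin{enumerate}
\item every $\sigma_\ell$ is nonempty and dies, or
\item every nonempty $\sigma_\ell$ survives.
\end{enumerate}
\end{restatable}

The empty set is excluded because $x=0$ is never a fixed point when $\theta>0$.

\subsection{Application to graph-based TLNs}

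Let $G$ be a directed graph on $[n]$ without loops, and let $0<\varepsilon_j<1$ and $\delta_j>0$ for each $j$. The associated \emph{generalized CTLN} (gCTLN) has $W_{jj}=0$ and, for $i\ne j$,
\[
W_{ij}=\begin{cases}-1+\varepsilon_j&\text{if }j\to i,\\-1-\delta_j&\text{if }j\not\to i.\end{cases}
\]
Each $(W_\ell,\theta)$ is then the gCTLN of the induced subgraph $G|_{\tau_\ell}$, with the inherited parameters. The graph is a \emph{cyclic union} if its edges between distinct components are precisely all edges from $\tau_{\ell-1}$ to $\tau_\ell$, with $\ell$ read modulo $N$. It is a \emph{clique union} if all edges between distinct components are present, and a \emph{disjoint union} if none are. In all three cases the gCTLN is a low-rank gluing.

\begin{restatable}[cyclic unions]{theorem}{CyclicTheorem}\label{thm:cyclic}
Let $(W,\theta)$ be a gCTLN on a cyclic union. Then $\sigma\in\FP(W,\theta)$ if and only if $\sigma_\ell\in\FP(W_\ell,\theta)$ for every $\ell$. If the network is nondegenerate, every such $\sigma$ satisfies $\idx(\sigma)=\prod_{\ell=1}^N\idx(\sigma_\ell)$.
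\end{restatable}

\begin{restatable}[clique and disjoint unions]{theorem}{CliqueDisjointTheorem}\label{thm:unions}
Let $(W,\theta)$ be a gCTLN on $G$, and let $\sigma\ne\emptyset$.
\begin{enumerate}
\item For a clique union, $\sigma\in\FP(W,\theta)$ if and only if $\sigma_\ell\in\FP(W_\ell,\theta)$ for every $\ell$.
\item For a disjoint union, $\sigma\in\FP(W,\theta)$ if and only if $\sigma_\ell\in\FP(W_\ell,\theta)\cup\{\emptyset\}$ for every $\ell$.
\end{enumerate}
\end{restatable}

\section{Proofs}\label{sec:proofs}

\subsection{Technical background}\label{sec:background}

\begin{definition}
An \emph{equilibrium} of a square matrix $A$ is a nonzero vector $x\ge0$ such that
\[
(Ax)_i=\max_k\,(Ax)_k\qquad\text{for all }i\in\supp x.
\]
This maximum is the \emph{value} of $x$.
\end{definition}

Multiplying an equilibrium by $a>0$ gives an equilibrium with the same support and $a$ times the value.

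\begin{lemma}\label{lem:eq}
Let $(W,\theta)$ be competitive, and let $A=W-I-\one g^\top$ for any $g\in\RR^n$. The equilibria of $A$ are exactly the positive multiples of the fixed points of $(W,\theta)$.
\end{lemma}

\begin{proof}
The vectors $Ax$ and $(W-I)x$ differ by a multiple of $\one$, so we may take $g=0$. The equation $x=[Wx+\theta\one]_+$ says that $x\ge0$ and
\begin{equation}\label{eq:fp}
(Ax)_i\le-\theta\ \text{ for all }i,\quad\text{with equality when }x_i>0.
\end{equation}
A fixed point is thus nonzero and is an equilibrium, as are its positive multiples. Conversely, let $x$ be an equilibrium of value $v$. For $i\in\supp x$ we have $v=(Wx)_i-x_i<0$, so $(\theta/|v|)\,x$ satisfies \eqref{eq:fp}.
\end{proof}

The diagonal blocks of $A$ are $A_\ell=W_\ell-I-\one (g^\ell)^\top$. Hence the lemma also identifies the equilibria of $A_\ell$ with the positive multiples of the fixed points of $(W_\ell,\theta)$.

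\subsection{Proof of Theorem \ref{thm:low}: low-rank gluings}

\LowRankTheorem*

\begin{proof}
By Lemma~\ref{lem:eq}, $\sigma$ is the support of an equilibrium $x$ of $W-I$. All neurons of $\tau_\ell$ receive the same input from outside $\tau_\ell$, so the restriction of $(W-I)x$ to $\tau_\ell$ differs from $(W_\ell-I)x^\ell$ by a multiple of $\one$. Therefore $(W_\ell-I)x^\ell$ is maximal at every index in $\sigma_\ell$. If $\sigma_\ell\ne\emptyset$, this makes $x^\ell$ an equilibrium of $W_\ell-I$, and Lemma~\ref{lem:eq} gives $\sigma_\ell\in\FP(W_\ell,\theta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank1}: rank-1 gluings}\label{sec:rank1}

We first describe the equilibria of a block diagonal matrix.

\begin{lemma}\label{lem:block}
Let $A=\diag(A_1,\dots,A_N)$, let $\sigma\neq\emptyset$, and put $L=\{\ell:\sigma_\ell\ne\emptyset\}$. Then $\sigma$ supports an equilibrium of $A$ if and only if the $A_\ell$, $\ell\in L$, have equilibria with supports $\sigma_\ell$ whose values share one sign ($+$, $0$ or $-$), and $L=[N]$ if that sign is negative.
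\end{lemma}

\begin{proof}
Let $x\ge0$ have support $\sigma$. The blocks of $Ax$ are $A_\ell x^\ell$, and they vanish for $\ell\notin L$. So $x$ is an equilibrium exactly when the $x^\ell$, $\ell\in L$, are equilibria with a common value, which must be nonnegative unless $L=[N]$. Equilibria of the blocks can be rescaled to have a common value exactly when their values have the same sign.
\end{proof}

\RankOneTheorem*

\begin{proof}
By the definition of a rank-1 gluing, $A=W-I-\one\gamma^\top$ is block diagonal. Consider a local support $\sigma_\ell\in\FP(W_\ell,\theta)$. By \eqref{eq:nondeg} it carries just one local fixed point $u$. All equilibria of $A_\ell$ with this support are positive multiples of $u$, so their values have the same sign as the value $v$ of $u$.

This sign is not zero. Indeed, suppose $v=0$, extend $u$ by zeros to $x\in\RR^n$, and put $\rho=\sigma_\ell\cup\{k\}$ for some $k\notin\tau_\ell$. Then $Ax$ vanishes on $\rho$, so $(I-W)x$ is constant on $\rho$. It equals $\theta$ on $\sigma_\ell$. Thus $(I-W_\rho)x_\rho=\theta\one$ with $x_k=0$, contrary to \eqref{eq:nondeg}.

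Since $N\ge2$, Lemmas~\ref{lem:eq} and~\ref{lem:block} applied to the set $\sigma_\ell$ show that it survives if $v>0$ and dies if $v<0$. Applied to an arbitrary nonempty $\sigma$, the same two lemmas now give the theorem: the negative sign is case (a), and the positive sign is case (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:cyclic}: cyclic unions}

For any gCTLN, the choice $g_j=-1-\delta_j$ in Lemma~\ref{lem:eq} gives the nonnegative matrix
\begin{equation}\label{eq:A}
A_{ij}=\begin{cases}\delta_j&\text{if }i=j,\\ \varepsilon_j+\delta_j&\text{if }j\to i,\\0&\text{otherwise.}\end{cases}
\end{equation}
For a vector $y$ indexed by $\tau_\ell$, set $m(y)=\sum_{j\in\tau_\ell}(\varepsilon_j+\delta_j)y_j$. We have $0\le A_{ij}\le\varepsilon_j+\delta_j$, with both inequalities strict when $i=j$. Hence
\begin{equation}\label{eq:bounds}
0<(A_\ell y)_i<m(y)\qquad\text{whenever }y\ge0\text{ and }i\in\supp y.
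\end{equation}

\CyclicTheorem*

\begin{proof}
In a cyclic union,
\begin{equation}\label{eq:cyc}
(Ax)^\ell=A_\ell x^\ell+m(x^{\ell-1})\one .
\end{equation}

($\Rightarrow$) Let $x$ be an equilibrium of $A$ with support $\sigma$. By Theorem~\ref{thm:low}, it is enough to show that no block of $x$ is zero. If one is, there is an $\ell$ with $x^{\ell-1}=0$ and $x^\ell\ne0$. For $i\in\sigma_\ell$ and $k\in\tau_{\ell+1}$, \eqref{eq:bounds} and \eqref{eq:cyc} give
\[
(Ax)_i=(A_\ell x^\ell)_i<m(x^\ell)\le(Ax)_k,
\]
which contradicts the maximality of $(Ax)_i$.

($\Leftarrow$) For each $\ell$, take an equilibrium $u^\ell$ of $A_\ell$ with support $\sigma_\ell$, scaled so that $m(u^\ell)=1$. Its value $v_\ell$ lies in $(0,1)$ by \eqref{eq:bounds}, so $f_\ell(t)=1-v_\ell t$ maps $[0,1]$ into $(0,1]$. By the intermediate value theorem, $f_1\circ\dots\circ f_N$ has a fixed point $a_N\in(0,1]$. Setting $a_{\ell-1}=f_\ell(a_\ell)$ for $\ell=N,\dots,1$ gives positive numbers with $a_0=a_N$. Let $x^\ell=a_\ell u^\ell$. By \eqref{eq:cyc}, the maximum of $Ax$ on $\tau_\ell$ is attained throughout $\sigma_\ell$ and equals $a_\ell v_\ell+a_{\ell-1}=1$. Thus $x$ is an equilibrium of $A$ with support $\sigma$, and $\sigma\in\FP(W,\theta)$.

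\emph{The index.} Assume nondegeneracy. Deleting the neurons outside $\sigma$ leaves a cyclic union, preserves the equilibria just constructed, and changes none of the indices. We may therefore take $\sigma=[n]$. Then $Ax=v\one$ and $(I-W)x=h\one$ with $v,h>0$, where $h+g^\top x=-v$. From $-A=(I-W)(I+h^{-1}xg^\top)$ and the identity $\det(I+UV)=\det(I+VU)$ for rectangular matrices, we get
\[
\det(-A)=-\frac vh\,\det(I-W).
\]
So $\sgn\det(-A)=-\idx(\sigma)$. The same computation with $u^\ell$ gives $\sgn\det(-A_\ell)=-\idx(\sigma_\ell)$.

Let $U$ be the $n\times N$ matrix whose $\ell$th column is $u^\ell/v_\ell$ extended by zeros, and let $V$ be the $N\times n$ matrix defined by $(Vy)_\ell=m(y^{\ell-1})$. Since $A_\ell u^\ell=v_\ell\one$, equation \eqref{eq:cyc} reads
\[
-A=\diag(-A_1,\dots,-A_N)\,(I+UV).
\]
The only nonzero entries of $VU$ are $1/v_{\ell-1}$ in the positions $(\ell,\ell-1)$. Hence
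\[
\det(I+UV)=\det(I+VU)=1+\frac{(-1)^{N-1}}{v_1\cdots v_N},
\]
which has sign $(-1)^{N-1}$ because $0<v_1\cdots v_N<1$. Taking signs of determinants in the factorization gives $-\idx(\sigma)=(-1)^{N}(-1)^{N-1}\prod_\ell\idx(\sigma_\ell)$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unions}: clique and disjoint unions}

\CliqueDisjointTheorem*

\begin{proof}
For a clique union, take $g_j=-1+\varepsilon_j$. Then $A=W-I-\one g^\top$ is block diagonal, with nonpositive entries and diagonal entries $-\varepsilon_j<0$. Evaluating at an index in the support shows that every equilibrium of every block has negative value. For a disjoint union, the matrix \eqref{eq:A} is block diagonal, and every equilibrium of every block has positive value by \eqref{eq:bounds}. In both cases, Lemmas~\ref{lem:eq} and~\ref{lem:block} give the result.
\end{proof}

\section{Discussion}\label{sec:discussion}

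The proofs explain the two cases of the rank-1 rule. After the column shift, every neuron in a silent component has payoff zero. Patterns of positive value exceed this level, so they can be combined while other components stay silent. Patterns of negative value fall below it, so they occur only when no component is silent. The proofs also produce the fixed points: in Theorem~\ref{thm:rank1}, if the local fixed points $u^\ell$ have values $v_\ell$, the global fixed point is a positive multiple of the vector with nonzero blocks $u^\ell/|v_\ell|$.

\paragraph{On the assumptions.} Uniform input and inhibition enter through Lemma~\ref{lem:eq}. The first gives all active neurons the same payoff. The second ensures that every equilibrium can be rescaled to a fixed point for the given $\theta>0$. Nondegeneracy is used only in Theorem~\ref{thm:rank1} and in the index formula, and it cannot simply be omitted from Theorem~\ref{thm:rank1}. For two single-neuron components with $W_{12}=-2$ and $W_{21}=-1$, both singletons survive. Their union is not a support, since $x_1+2x_2=x_1+x_2=\theta$ forces $x_2=0$. Lemma~\ref{lem:block} still describes this network correctly: one local value is zero and the other is positive.

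\paragraph{Game-theoretic parallels.} Equilibria of modular systems have also been studied in economics. Allouch \cite{Allouch} computes Nash equilibria of network games by replacing modules with representative players. Describing each component by a single amplitude, as in our proof of Theorem~\ref{thm:cyclic}, is in the same spirit.

\paragraph{Open questions.} Column shifts preserve fixed points up to scale, but they change the vector field and its linearizations. Our arguments therefore do not settle the questions raised in \cite{LA} about the stability of glued fixed points, or about the compositional limit cycles observed there numerically.

\end{document}
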